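# Pipeline Parallel Optimization of Narrow Convex Networks in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to optimize a model split into $\Delta$ layers, each held by one computing unit. When the layers are convex and linked through a bounded number of variables, we show that precision $\varepsilon$ can be reached in time polylogarithmic in $\Delta/\varepsilon$, with one subgradient evaluation per unit and per time step. Previous bounds for this problem were polynomial in $\Delta$. The algorithm, called *Pipeline Parallel Width Reduction* (PPWR), is deterministic and needs neither smoothness nor strong convexity. More generally, it computes an approximate equilibrium of any narrow pipeline of non-expansive layers exchanging messages in both directions. This also gives polylogarithmic-time forward passes for non-convex networks with 1-Lipschitz layers. The exponent of the logarithm grows quadratically with the width.

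## 1 Introduction

Pipeline parallelism assigns the layers of a model to different computing units [2]. Colin, Dos Santos and Scaman [1] asked how much it can accelerate optimization. For a convex $L$-Lipschitz objective of depth $\Delta$, with a minimizer at distance $R$, they proved a lower bound of order $(RL/\varepsilon)^2+\Delta RL/\varepsilon$ in their model. The term in $\Delta$ arises because each step of progress waits for a pass through the whole pipeline.

That bound assumes convexity of the objective only, lets the dimension grow with the precision, and restricts queries to the span of earlier answers. Many long pipelines have more structure. In input convex networks, long-horizon control and trend filtering, every stage is convex, and the state passed between stages can be much smaller than the number of stages. Such a pipeline may still carry information from one end to the other without loss, so it cannot simply be cut into independent pieces.

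This paper shows that, at bounded width, these problems are not inherently sequential. Their optimal time is $\widetilde\Theta(d)$, where $d$ is the number of variables of a single layer and the tilde hides powers of $\log(d\Delta RL/\varepsilon)$. For large depth, optimizing the network thus takes less time than one ordinary forward pass.

The proof is an induction on the width. Either a block of layers forgets its input, or two solutions stay separated throughout it. In the second case, their difference defines a coordinate in which *every* solution has bounded total variation. This coordinate can be learned in polylogarithmically many guesses, and each guess leaves a pipeline with one dimension fewer.

**Related work.** The closest result is due to Dong, Jiang, Lee, Padmanabhan and Ye [3]. They minimize a sum of $\Delta$ convex functions of $d$ variables each with $\widetilde O(d\Delta)$ subgradient calls. Their method allows arbitrary overlaps between the terms, but its guarantee is sequential. For bounded width, we keep this number of calls up to logarithms and arrange them in $\widetilde O(d)$ rounds.

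Interior-point methods exploit the chain structure within each iteration [5, 6], but their guarantee is $\widetilde O(\sqrt\Delta)$ iterations [4]. General parallel methods [7, 8] have depth polynomial in the total dimension and in $1/\varepsilon$. Tabulating all layers, an idea going back to Nievergelt [9], takes $(\Delta/\varepsilon)^{O(w)}$ calls per layer at width $w$. Parallel Newton methods [10, 11] evaluate smooth, sufficiently contracting recurrences quickly, but their general guarantee is $\Delta$ iterations [12].

We use several classical tools: reflected proximal maps [13, 14], the Fitzpatrick function [15], the ellipsoid method for fixed points [16], barycentric spanners [17] and Hedge [18]. The induction was suggested by Simon's factorization forests [19].

## 2 Pipeline parallel optimization setting

Throughout, $\Delta\ge2$, widths are at least one unless stated otherwise, logarithms are in base 2, and unmarked norms are Euclidean. The constants in $O(\cdot)$ are absolute.

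**Optimization problem.** We consider
$$
\min_{x\in[-R,R]^N}\ F(x)=\sum_{i=1}^\Delta f_i(x_{S_i}),\qquad |S_i|\le d. \tag{1}
$$
The *interface* $I_i$ is the set of variables used both by a term of index at most $i$ and by a term of index greater than $i$. The *width* is $w=\max_i|I_i|$. Variables private to one layer do not count towards it. Section 5 puts convex networks in this form.

**Equilibrium problem.** A *two-way pipeline* of width $m=m_++m_-$ has a state
$$
z_i=(u_i,v_i)\in\mathbb R^{m_+}\times\mathbb R^{m_-}
$$
at each interface $0<i<\Delta$. The message $u_i$ travels forward and $v_i$ backward. The end states $z_0,z_\Delta$ have dimension zero. Layer $i$ is a map
$$
T_i:(u_{i-1},v_i)\longmapsto(u_i,v_{i-1}).
$$
Together the layers define a map $T$ on $\mathbb R^{m(\Delta-1)}$. An *equilibrium* is a fixed point of $T$.

**Regularity assumptions.** Each problem has its own assumption.

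- **(A1) Convex layers:** each $f_i$ is convex and $L$-Lipschitz.
- **(A2) Non-expansive layers:** each $T_i$ is 1-Lipschitz, and some equilibrium has norm at most $R$.

**Pipeline parallel optimization procedure.** In one unit of time, or *round*, each unit makes one call to its own layer. A call returns a value and a subgradient of $f_i$, or a value of $T_i$. As in [1], memory is shared and only calls are charged. Unlike in [1], queries may be arbitrary functions of earlier answers.

## 3 Convex optimization problems

### 3.1 Lower bounds

At high precision, a single layer already requires $\Omega(d)$ rounds, by the classical lower bound for convex minimization [20]. Moreover, convexity of the layers cannot be replaced by convexity of the objective, as the following standard example shows.

**Remark 1.** Draw independently $a_1,\dots,a_{\Delta-2}$ uniform in $\{1,\dots,100\Delta^2\}$ and $a_{\Delta-1}$ uniform in $\{\pm1\}$. Layer 1 outputs $a_1$. For $1<i<\Delta$, layer $i$ maps $h$ to $a_i(1-|h-a_{i-1}|)_+$. The last layer outputs $|\theta-h|$, so the objective $|\theta-a_{\Delta-1}|$ is convex.

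In round $t$, replace the answers of the layers $t<i<\Delta$ by zero. The first $t$ rounds then depend only on $a_1,\dots,a_t$, and each replaced answer is wrong with probability at most $3/(100\Delta^2)$. Hence $\Delta-2$ rounds reach precision $1/2$ with probability at most $0.53$.

### 3.2 Near-optimal algorithm

**Theorem 1 (Convex pipelines).** *Assume (A1) and let $0<\varepsilon\le RL$. A deterministic procedure returns a feasible $x$ with $F(x)\le\min F+\varepsilon$ in time at most*
$$
d\,(2w\log\Delta)^{O(w^2)}\,\log^{6w+1}\!\left(\frac{d\Delta RL}{\varepsilon}\right).
$$

For fixed $w$, this matches the single-layer lower bound up to polylogarithmic factors. When $d$ and $RL/\varepsilon$ are polynomial in $\Delta$, the time remains $d\,\Delta^{o(1)}$ for $w=o\big(\sqrt{\log\Delta/\log\log\Delta}\big)$.

The proof turns (1) into a two-way pipeline of width $2w$. Its messages are the sums and differences of the interface variables and their Lagrange multipliers. The theorem then follows from the next section. Details are in Part D of the supplementary material.

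## 4 Equilibrium problems

### 4.1 Convergence time

Call a query a *$\Lambda$-call* if its input has norm at most $2^\Lambda$ and its answer may have an error of norm up to $2^{-\Lambda}$.

**Theorem 2 (Non-expansive pipelines).** *Assume (A2) and let $0<\varepsilon\le R$. A deterministic procedure returns $z$ with $\|z\|\le3R$ and $\|T(z)-z\|\le\varepsilon$ in time at most*
$$
(2m\log\Delta)^{O(m^2)}\,\log^{3m}\!\left(\frac{\Delta R}{\varepsilon}\right).
$$
*After scaling to $R=1$, it only needs $\Lambda$-calls with $\Lambda=(2m)^{O(m)}\log(\Delta/\varepsilon)$.*

The proof first damps the layers slightly. Say that a pipeline has *size* $\ell$, for an integer $\ell\ge2$, if $\Delta\le2^\ell$, every layer is $(1-2^{-\ell})$-Lipschitz, and $\|T_i(0)\|\le2^\ell$ for all $i$. It then has a unique equilibrium $z^*$. Algorithm 1 finds it in time polynomial in $\ell$, so the damping can be negligible even over the whole pipeline. The complete proof is in Parts A–C of the supplementary material.

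### 4.2 Algorithm

> **Algorithm 1: Pipeline Parallel Width Reduction**
>
> **Input:** a pipeline of width $m$ and size $\ell$.
> **Output:** each $z_i^*$, within $2^{-\ell}$.
>
> 1. If $m=0$, stop. Otherwise scale the states so that $\|z_i^*\|\le1$.
> 2. Repeat for $6\ell$ phases:
>    - Clip all outgoing messages to the unit ball, and build a table for each layer.
>    - Go up a balanced binary tree of intervals. At each node whose children have tables, look for a channel among their glued entries. If there is one, build the node's table by recursive calls in width $m-1$. Otherwise mark the node *blocking*.
>    - Localize each $z_i^*$ from the tables, and zoom in by a change of coordinates.
> 3. Evaluate each layer at input $0$, and convert the resulting states to the original coordinates.

**Flux.** Let $Q(u,v)=\|u\|^2-\|v\|^2$. Non-expansiveness says exactly that, for two solutions $z,z'$ on an interval, the *flux* $Q(z_i-z_i')$ is non-increasing in $i$.

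**Tables and channels.** A *table* is a polylogarithmic list of approximate solutions on an interval, covering all bounded inputs at a coarse precision. Gluing two tables doubles their error, so gluing alone is not enough. A *channel* is a pair of approximate solutions $y,y'$ whose flux keeps one sign and stays away from zero. It allows the table to be rebuilt at the original precision.

**Width reduction.** For any solution $z$, the quantity $Q(z_i-y_i')-Q(z_i-y_i)$ is affine in $z_i$. It is also a difference of two almost monotone sequences, and so has bounded variation. We guess it with Hedge. Clamping this coordinate to the guess leaves a pipeline of width $m-1$, whose solution indicates how to update the guess.

**Zooming.** Blocking intervals transmit almost no flux. Each state is therefore localized using only $O(\log\Delta)$ tables, in a set on which the flux nearly vanishes. A linear map preserving $Q$ makes this set small.

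**Remark 2.** The uncharged computation is also parallel. It consists of sums, prefix sums and extrema along intervals, and of linear algebra in dimension $m$ on tables of polylogarithmic size. For fixed $m$, it takes polylogarithmic time on $\Delta$ processors with exact real arithmetic and exact $m\times m$ linear algebra.

## 5 Application to deep networks

Consider a network $h_i=\phi_i(h_{i-1},\theta_i)$ with fixed input $h_0$, hidden states in $\mathbb R^w$, parameters $\theta_i\in[-R,R]^d$ and scalar output $f_G(\theta)=h_\Delta$. Assume that all states have norm at most $R$.

**Corollary 1 (Convex networks).** *Suppose that each coordinate of each $\phi_i$ is jointly convex and non-decreasing in $h_{i-1}$, as in [22]. Suppose also that each layer, and the output as a function of each hidden state, is $L$-Lipschitz with $L\ge1$. For fixed $w$, an $\varepsilon$-minimizer of $f_G$ can be found in $d\cdot\operatorname{polylog}(d\Delta RL/\varepsilon)$ rounds of layerwise forward and backward passes.*

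*Proof.* Apply Theorem 1 to
$$
F(h,\theta)=\phi_\Delta(h_{\Delta-1},\theta_\Delta)+L\sum_{i<\Delta}\big\|(\phi_i(h_{i-1},\theta_i)-h_i)_+\big\|.
$$
Each term is convex, and one forward and one backward pass give a subgradient. Let $\psi_i$ be the output as a function of the $i$-th state. Monotonicity gives
$$
\psi_{i-1}(h_{i-1})\le\psi_i(h_i)+L\big\|(\phi_i(h_{i-1},\theta_i)-h_i)_+\big\|.
$$
Summing yields $f_G(\theta)\le F(h,\theta)$, with equality at the true states. ∎

**Corollary 2 (Non-convex networks).** *Suppose only that each $\phi_i$ is 1-Lipschitz in $h_{i-1}$. For fixed $w$ and given $\theta$, all states can be computed within $\varepsilon$ in $\operatorname{polylog}(\Delta R/\varepsilon)$ rounds.*

*Proof.* Append a layer with no output and apply Theorem 2 with $m_-=0$. A residual of norm $\eta$ gives an error of at most $\sqrt\Delta\,\eta$ in each state. ∎

If the layers also have bounded Lipschitz Jacobians, $w$ further backward passes per layer and a prefix product give $\nabla f_G(\theta)$ to any inverse-polynomial precision. Each gradient step then takes polylogarithmic time.

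## 6 Conclusion

At bounded width, convex pipelines admit a parallel speed-up that is linear in the number of layers, up to logarithmic factors and at high precision. The same holds for equilibria of non-expansive pipelines. The result is asymptotic: the exponent $O(w^2)$ rules out direct use on wide networks, and we do not know the optimal dependence on $w$.

---

# Supplementary material

Let $\Sigma=\operatorname{diag}(I_{m_+},-I_{m_-})$ and $[p,p']=p^\top\Sigma p'$, so that $Q(p)=[p,p]$. A matrix $G$ *preserves $Q$* if $G^\top\Sigma G=\Sigma$. In that case $G^\top$ also preserves $Q$, and $\|G^{-1}\|=\|G\|$.

For a sequence $y$, write $Y_i=(y_{i-1},y_i)$, and similarly for other letters. If $Y_i$ has incoming messages $\xi$ and outgoing messages $\zeta$, set
$$
\kappa(Y_i)=Q(y_{i-1})-Q(y_i)=\|\xi\|^2-\|\zeta\|^2.
$$
Thus $\kappa(Z-Z')\ge0$ for any two points of the graph of a non-expansive layer.

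## A Changes of coordinates

A *change of coordinates of size $\ell$* is a family of maps $z_i\mapsto\lambda G_iz_i+p_i$, where $\lambda>0$, each $G_i$ preserves $Q$, and $\lambda,\lambda^{-1},\|G_i\|,\|p_i\|\le2^\ell$.

**Lemma 1.** *Such a change maps the layer graphs of a pipeline of size $\ell$ onto those of a pipeline of size $O(\ell)$. For $\Lambda\ge\ell$, a $\Lambda$-call to a new layer can be simulated by $O(m^2\Lambda)$ many $O(\Lambda)$-calls to the old layer.*

*Proof.* Translation and scaling are immediate, so consider $G=G_{i-1}\oplus G_i$, which preserves $\kappa$. Write the new incoming messages as $\xi'=A\xi+B\zeta$. Since $G^\top$ preserves $\kappa$, we have $AA^\top-BB^\top=I$. Hence $A$ is invertible, $\|A^{-1}\|\le1$ and $\|A^{-1}B\|\le1$.

Put $\mu=2^{-\ell}$. The graph points with new input $\xi'$ correspond to the fixed points of
$$
\Psi(\xi)=A^{-1}\big(\xi'-BT_i(\xi)\big).
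$$
This map is $(1-\mu)$-Lipschitz. It has a unique fixed point $\xi^*$, of norm at most $\|\Psi(0)\|/\mu$. The new layer is therefore defined everywhere, and its value at $0$ has norm at most $2^{O(\ell)}$. Any two old graph points satisfy
$$
\kappa(Z-Z')\ge\frac\mu2\|Z-Z'\|^2\ge\frac{\mu}{2\|G\|^2}\|G(Z-Z')\|^2, \tag{2}
$$
so the new layer is $(1-2^{-O(\ell)})$-Lipschitz.

To find $\xi^*$, run the ellipsoid method in a ball of radius $2^{O(\Lambda)}$. Centers outside the ball are cut off without a call. At a center $x$ inside it, compute $g$ within $\mu\eta/2$ of $\Psi(x)-x$. If $t=\|\xi^*-x\|\ge\eta$, then
$$
\langle g,\xi^*-x\rangle\ge\mu t^2/2,\qquad \|g\|\le3t.
$$
The half-space $\langle g,\cdot-x\rangle\ge0$ thus contains the ball of radius $\mu\eta/6$ around $\xi^*$.

Take $\eta=2^{-C\Lambda}$. By volume decrease, one of the first $O(m^2\Lambda)$ centers is within $\eta$ of $\xi^*$. The center with smallest $\|g\|$ is then within $4\eta/\mu$ of $\xi^*$, which suffices for a large enough constant $C$. ∎

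From now on, let $\alpha=1/(200m^3)$.

**Lemma 2 (Zooming).** *Let $W\subset\mathbb R^m$ be a finite set of points of norm at most 3, with $|Q(p-p')|\le2\alpha$ for all $p,p'\in W$. Fix $p_0\in W$. One can compute $G$ preserving $Q$, with $\|G\|\le100m^4$, such that $\|G(z-p_0)\|\le1/2$ whenever $\operatorname{dist}(z,W)\le2\alpha$.*

*Proof.* Let $V$ consist of $W-p_0$ and of $2\alpha$ times the standard basis. By polarization, $|[x,x']|\le12\alpha$ for all $x,x'\in V$.

Choose a matrix $B$ with columns in $V$ and maximal $|\det B|$. Cramer's rule gives $\|B^{-1}x\|_\infty\le1$ on $V$. Hence $\|B^{-1}\|\le m/(2\alpha)$ and $\|B^{-1}(z-p_0)\|\le2m$.

The matrix $B^\top\Sigma B$ has the signature of $\Sigma$ and norm at most $12m\alpha$. By the spectral theorem, it equals $H^\top\Sigma H$ with $\|H\|\le\sqrt{12m\alpha}$. Then $G=HB^{-1}$ preserves $Q$ and has norm at most $100m^4$. Finally, $2m\sqrt{12m\alpha}<1/2$. ∎

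## B Analysis of one phase

Assume that the layers are contractions and that $\|z_i^*\|\le1$ for all $i$. Project each outgoing message onto the unit ball. This does not increase the Lipschitz constants and leaves the equilibrium unchanged. In this part, "layer" means clipped layer.

An interval $J=[a,b]$ consists of layers $a+1,\dots,b$. A *trajectory* on $J$ is an exact solution $(z_a,\dots,z_b)$ whose input $\xi=(u_a,v_b)$ satisfies $\|u_a\|,\|v_b\|\le1$. Each such input has a unique trajectory, and its states have norm at most $\sqrt2$. Summing $\kappa\ge0$ over the layers shows that the output $(u_b,v_a)$ is a non-expansive function of $\xi$.

A *path* is any sequence with $\|y_i\|\le3$. Its *defect* is
$$
\gamma(y)=\sum_{i=a+1}^b\gamma_i(Y_i),\qquad \gamma_i(Y)=\sup_{Z\in\operatorname{graph}T_i}-\kappa(Y-Z).
$$

**Lemma 3.** *For all $Y=(\xi,\zeta)$, $Y'$ and $Z$:*

*(a) $\gamma_i(Y)\ge\|\zeta-T_i(\xi)\|^2$, and $\gamma_i=0$ on the graph of $T_i$;*

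*(b) $\kappa(Y-Y')\ge-2\gamma_i(Y)-2\gamma_i(Y')$;*

*(c) $Y\mapsto\gamma_i(Y)+\kappa(Y-Z)$ is convex, and non-negative if $Z$ is on the graph;*

*(d) $\gamma_i$ is $O(1)$-Lipschitz on the ball of radius 10.*

*Proof.* For (a), test the supremum at input $\xi$, and use non-expansiveness for the second claim.

For (b), test it at $\bar\xi=(\xi+\xi')/2$. This gives $\|\zeta-T_i(\bar\xi)\|^2\le\|\xi-\xi'\|^2/4+\gamma_i(Y)$, and likewise for $Y'$. Twice the sum of these bounds dominates $\|\zeta-\zeta'\|^2$.

The function in (c) is a supremum of affine functions, and its non-negativity follows from the definition.

In (d), outputs of $T_i$ have norm at most $\sqrt2$. Only inputs within distance 12 of $\xi$ can therefore contribute to the supremum, and these give uniformly Lipschitz functions of $Y$. ∎

A *channel* on $J$ is a pair of paths $y,y'$ of defect at most 1 such that either $Q(y_i-y_i')\ge\alpha$ for all $a\le i\le b$, or $Q(y_i-y_i')\le-\alpha$ for all such $i$.

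**Lemma 4 (Width reduction).** *Suppose that a channel on $J$ is given, with $b-a\ge2$. Let $s>0$ be at most a small absolute constant, and let $z$ be the trajectory of a given input $\xi$. One can compute a path $x$ with*
$$
\gamma(x)+\|x_a-z_a\|+\|x_b-z_b\|=O(s)
$$
*by solving $O(\alpha^{-2}s^{-4}\log\Delta)$ pipelines of width $m-1$ built from the layers of $J$.*

*Proof.* Reversing the pipeline changes the sign of $Q$. We may thus assume that $e_i=y_i-y_i'$ satisfies $Q(e_i)\ge\alpha$.

**Step 1: a coordinate of bounded variation.** Define
$$
\chi_i(p)=\tfrac12\big(Q(p-y_i')-Q(p-y_i)\big)=\big[e_i,\ p-\tfrac12(y_i+y_i')\big].
$$
For a graph point $P=(p_{i-1},p_i)$ of layer $i$, put
$$
D_i(P)=\kappa(P-Y_i)+\gamma_i(Y_i)+\kappa(P-Y_i')+\gamma_i(Y_i').
$$
By the non-negativity in Lemma 3(c),
$$
2|\chi_i(p_i)-\chi_{i-1}(p_{i-1})|=|\kappa(P-Y_i)-\kappa(P-Y_i')|\le D_i(P)+\gamma_i(Y_i)+\gamma_i(Y_i'). \tag{3}
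$$
Along the trajectory $z$, the terms in $\kappa$ telescope, so
$$
\sum_iD_i(Z_i)=O(1). \tag{4}
$$
For sequences indexed by $a<i<b$, consider the dual pair of norms
$$
\|\tau\|_V=|\tau_{a+1}|+\sum_i|\tau_{i+1}-\tau_i|,\qquad \|\delta\|_*=\max_j\Big|\sum_{i\ge j}\delta_i\Big|.
$$
By (3) and (4), the sequence $\tau_i^*=\chi_i(z_i)$ satisfies $\|\tau^*\|_V\le C_0$ for an absolute constant $C_0$.

**Step 2: clamping.** Fix a guess $\tau$ with $\|\tau\|_V\le C_0+1$. A *clamped solution* consists of graph points $\hat Z_i=(z_{i-1}^+,z_i^-)$, with input $\xi$ at the two ends, such that
$$
z_i^+=z_i^-+\delta_ie_i,\qquad \chi_i(z_i^+)=\tau_i\qquad(a<i<b)
$$
for some scalars $\delta_i$.

Finding it is a problem of width $m-1$. Let $\hat e=e_i/\sqrt{Q(e_i)}$. Let $\epsilon$ be plus or minus the first forward basis vector, with sign chosen so that $[\hat e,\epsilon]\ge0$. Then $n=\hat e+\epsilon$ has $Q(n)\ge2$. The reflection
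$$
p\mapsto p-\frac{2[n,p]}{Q(n)}\,n
$$
preserves $Q$, has norm $O(1/\alpha)$, and sends $\hat e$ to $-\epsilon$.

Apply these reflections at the interior interfaces, using Lemma 1. The clamping conditions now fix the first forward input of layer $i+1$ and ignore the corresponding output of layer $i$. All other coordinates must agree. Fixing inputs and discarding outputs, here and at the two ends, leaves a contracting pipeline of width $m-1$. Its equilibrium, followed by one more evaluation of each layer, gives the clamped solution.

**Step 3: two inequalities.** For any point $p_i$,
$$
Q(z_i^+-p_i)-Q(z_i^--p_i)=2\delta_i\big(\tau_i-\chi_i(p_i)\big)-\delta_i^2Q(e_i).
$$
Hence every sequence $p$ satisfies
$$
\sum_i\kappa(\hat Z_i-P_i)\le Q(z_a^+-p_a)-Q(z_b^--p_b)+2\sum_{a<i<b}\delta_i\big(\tau_i-\chi_i(p_i)\big). \tag{5}
$$
First take $p=z$. The inputs at the two ends agree, so
$$
0\le E:=\sum_i\kappa(\hat Z_i-Z_i)+\|z_a^+-z_a\|^2+\|z_b^--z_b\|^2\le2\langle\delta,\tau-\tau^*\rangle. \tag{6}
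$$
Next add (5) for $p=y$ and $p=y'$. The endpoints are bounded and $\chi_i(y_i)+\chi_i(y_i')=0$, so
$$
\sum_iD_i(\hat Z_i)\le O(1)+4\langle\delta,\tau\rangle.
$$
Moreover,
$$
\delta_iQ(e_i)=\big(\tau_i-\chi_{i-1}(z_{i-1}^+)\big)+\big(\chi_{i-1}(z_{i-1}^+)-\chi_i(z_i^-)\big).
$$
The absolute values of the first terms sum to at most $\|\tau\|_V+O(1)$. Bounding the second terms by (3) gives, for an absolute constant $C_1$,
$$
\alpha\|\delta\|_*\le\alpha\|\delta\|_1\le C_1+2\langle\delta,\tau\rangle. \tag{7}
$$

**Step 4: learning the coordinate.** The ball $\|\tau\|_V\le C_0+1$ is the convex hull of at most $2\Delta$ signed step functions. Hedge on $k$ experts with bounded losses has regret $O(\sqrt{K\log k})$ after $K$ steps [18].

Run it on these vertices. At step $t$, compute the clamped solution for the current mixture $\tau^t$. Use the linear loss $\omega_t\langle\delta^t,\cdot\rangle$, where $\omega_t=1/(1+\|\delta^t\|_*)$. For every $\tau$ in the ball,
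$$
\sum_{t\le K}\omega_t\langle\delta^t,\tau^t-\tau\rangle\le\rho=O\big(\sqrt{K\log\Delta}\big). \tag{8}
$$
Let $\Omega=\sum_t\omega_t$. Since $\omega_t\|\delta^t\|_*=1-\omega_t$, combining (7) with (8) at $\tau=0$ gives
$$
\alpha(K-\Omega)\le C_1\Omega+2\rho.
$$
A suitable $K=O(\alpha^{-2}s^{-4}\log\Delta)$ therefore ensures $\rho/\Omega\le s^2$.

Let bars denote averages with weights $\omega_t/\Omega$. Apply (8) to $\tau=\tau^*-\nu$, maximize over $\|\nu\|_V\le1$, and use (6). We obtain
$$
\tfrac12\bar E+\|\bar\delta\|_*\le s^2. \tag{9}
$$

**Step 5: removing the jumps.** Let $\bar Z_i$ be the average of the points $\hat Z_i^t$. Put $s_i=(1-2s)\sum_{i\le j<b}\bar\delta_j$, so that $|s_i|\le s$ by (9). Define the convex combination
$$
X_i=(1-2s)\bar Z_i+(s+s_i)Y_i+(s-s_i)Y_i'.
$$
The left state of $X_{i+1}$ minus the right state of $X_i$ equals
$$
\big((1-2s)\bar\delta_i+s_{i+1}-s_i\big)e_i=0.
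$$
The pairs $X_i$ thus form a single sequence $x$. By (9), its endpoints are within $O(s)$ of those of $z$. Lemma 3(c) gives
$$
\gamma_i(X_i)+\kappa(X_i-Z_i)\le\overline{\kappa(\hat Z_i-Z_i)}+2sD_i(Z_i).
$$
Summing over $i$ and using (4),
$$
\gamma(x)\le\bar E+O(s)+Q(x_b-z_b)-Q(x_a-z_a)=O(s).
$$
By Lemma 3(a), all outgoing messages have norm at most $1+O(\sqrt s)$. Hence $x$ is a path when $s$ is small.

**Step 6: finite precision.** Suppose that the states and jumps of each clamped solution are computed within $\eta$. Keep the guesses and weights actually used, and apply the argument to the exact clamped solutions for these guesses. Inequality (8) and the bound on $\Omega$ acquire errors $O(K\Delta\eta)$. The computed states of $x$ are off by $O(\Delta\eta)$, which changes the defect by $O(\Delta^2\eta)$ by Lemma 3(d). So $\eta=(\alpha s/\Delta)^C$ suffices for an absolute constant $C$. ∎

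Set $\sigma=c\,\alpha/\log\Delta$, for a small absolute constant $c$. A *table* for $J$ is a set of paths of defect at most $\sigma$ such that every trajectory is within $\sigma$ of some entry at both endpoints.

To build one, take a $\sigma/4$-net of the inputs, of size $(2m\log\Delta)^{O(m)}$. For each net point, compute a path of defect at most $\sigma$ with endpoint errors at most $\sigma/2$. This suffices because outputs are non-expansive in the inputs. For a single layer, direct evaluation gives these paths. For an interval with a channel, Lemma 4 gives them, with $s$ a small multiple of $\sigma$.

Entries on consecutive intervals are *compatible* if they differ by at most $2\sigma$ at the common interface. We *glue* them by keeping the left entry's value there. By Lemma 3(d), a path glued from $k$ compatible entries has defect $O(k\sigma)$.

Now process a balanced binary tree of intervals from the leaves up, as in Algorithm 1. If both children of a node have tables, test whether two of the glued paths form a channel. If so, build a table for the node. Otherwise the node is blocking.

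**Lemma 5 (Localization).** *For each $0<j<\Delta$, the tables determine a set $W_j$ satisfying the hypotheses of Lemma 2, with $\operatorname{dist}(z_j^*,W_j)\le\sigma$.*

*Proof.* We first find $O(\log\Delta)$ consecutive intervals with tables that end at $j$. They will either start at $0$ or begin with the two children of a blocking node.

Write $[0,j]$ as a union of $O(\log\Delta)$ nodes, and collect them from right to left until one has no table. If this happens, descend from that node as follows:

- If its right child has no table, move to the right child.
- If only its left child has no table, collect the right child and move to the left child.
- If both children have tables, the node is blocking. Collect both and stop.

Let $W_j^-$ be the set of right endpoints of paths glued along the collected intervals. The restrictions of $z^*$ are trajectories, and the entries approximating them are compatible. Hence $\operatorname{dist}(z_j^*,W_j^-)\le\sigma$.

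For any two such glued paths $y,y'$, some $i\le j$ has $Q(y_i-y_i')\le\alpha$. This holds either at $i=0$ or inside the blocking node. Lemma 3(b) then gives
$$
Q(y_j-y_j')\le\alpha+2\gamma(y)+2\gamma(y')\le\alpha+O(\sigma\log\Delta).
$$
The symmetric construction to the right of $j$ gives a set $W_j^+$ within $\sigma$ of $z_j^*$, on which $Q(p-p')\ge-\alpha-O(\sigma\log\Delta)$. There, gluing may move the left endpoint of the blocking node by $2\sigma$, which changes $Q$ by only $O(\sigma)$.

Let $W_j$ be the set of points of $W_j^-$ within $2\sigma$ of $W_j^+$. It contains a point within $\sigma$ of $z_j^*$. For small enough $c$, it satisfies $|Q(p-p')|\le2\alpha$. ∎

## C Proof of Theorem 2

We show by induction on $m$ that Algorithm 1 computes each equilibrium state of a pipeline of size $\ell$ within $2^{-\ell}$, using
$$
\mathcal T_m(\ell)\le(2m\log\Delta)^{O(m^2)}\ell^{3m} \tag{10}
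$$
rounds of $\Lambda_m(\ell)$-calls, where $\Lambda_m(\ell)=(2m)^{O(m)}\ell$. Width zero requires no call, and we set $\Lambda_0(\ell)=\ell$.

**Correctness.** Initially $\|z^*\|\le2^\ell\|T(0)\|\le2^{3\ell}$. We maintain coordinates
$$
z_i\mapsto r^{-1}G_i(z_i-p_i),
$$
with each $G_i$ preserving $Q$, in which every equilibrium state has norm at most 1. We start from $r=2^{3\ell}$.

In each phase, Lemmas 5 and 2 provide further maps $z_j\mapsto2G(z_j-p_0)$. These preserve the invariant and halve $r$. The composed maps are always applied to the original layers, so clippings do not accumulate.

After $6\ell$ phases, $r=2^{-3\ell}$. Let $Z_i$ be the graph point of the unclipped layer $i$ with input $0$ in the final coordinates. In these coordinates $\kappa(Z_i-Z_i^*)\le2$, and so in the original ones $\kappa(Z_i-Z_i^*)\le2r^2$. By (2),
$$
\|Z_i-Z_i^*\|\le2^{1+\ell/2}r\le2^{-\ell-1}.
$$
Computing $Z_i$ within $2^{-\ell-1}$ finishes the task.

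**Time.** Each phase multiplies $\|G_i\|$ by at most $100m^4$, and the invariant gives $\|p_i-z_i^*\|\le r\|G_i\|$. All changes of coordinates therefore have size $O(m\ell)$. By Lemma 1, the pipelines of Lemma 4 have size $\ell'=O(m\ell)$. Enlarging the constant in $\ell'$ also gives the precision required in Step 6.

A call to a reduced layer passes through two changes of coordinates. Hence $\Lambda_m(\ell)=O(\Lambda_{m-1}(\ell'))$, which gives the stated bound on $\Lambda_m$. Each such call costs $O(m^4\Lambda_m(\ell)^2)$ original calls.

There are $6\ell$ phases and $O(\log\Delta)$ tree levels. Nodes on one level use disjoint layers and run simultaneously. Each node makes $(2m\log\Delta)^{O(m)}$ recursive calls. Therefore
$$
\mathcal T_m(\ell)\le(2m\log\Delta)^{O(m)}\,\ell^3\,\big(\mathcal T_{m-1}(\ell')+1\big),
$$
which proves (10).

**Removing the contraction.** Assume (A2) with $R=1$, and let $z^\circ$ be an equilibrium of norm at most 1. Then $\|T(0)\|\le2$. For $q=1-2^{-\ell}$ and $\ell\ge\log\Delta$, the pipeline $qT$ has size $\ell$. Its equilibrium $z^q$ satisfies
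$$
\|z^q-z^\circ\|\le q\|z^q-z^\circ\|+(1-q).
$$
Thus $\|z^q\|\le2$ and
$$
\|T(z^q)-z^q\|=\frac{1-q}{q}\|z^q\|\le4\cdot2^{-\ell}.
$$
The computed point is within $\sqrt\Delta\,2^{-\ell}$ of $z^q$, so its residual is at most $(4+2\sqrt\Delta)2^{-\ell}$. A suitable $\ell=O(\log(\Delta/\varepsilon))$ completes the proof. ∎

## D Proof of Theorem 1

Scale to $R=L=1$. Below, $M$ denotes quantities bounded by a fixed polynomial in $\Delta dw$.

**The pipeline.** Let $B_i=S_i\cup I_{i-1}\cup I_i$ and $P_ix=(x_{I_{i-1}},x_{I_i})$. On input $\xi=(u_{i-1},v_i)$, layer $i$ finds
$$
x^{(i)}\in\operatorname*{argmin}_{x\in[-1,1]^{B_i}}\ f_i(x_{S_i})+\tfrac12\|P_ix-\xi\|^2 \tag{11}
$$
and outputs $(v_{i-1},u_i)=2P_ix^{(i)}-\xi$. This is the reflected proximal map of the closed convex function
$$
y\mapsto\min\{f_i(x_{S_i}):P_ix=y,\ x\in[-1,1]^{B_i}\},
$$
so it is non-expansive [13]. Padding with unused coordinates gives $m_+=m_-=w$.

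A convex function on a $k$-dimensional cube can be minimized within $\eta$ times its range using $O(k\log(2k/\eta))$ subgradient calls [21]. An error $\eta^2/2$ in the value of (11) determines $P_ix^{(i)}$ within $\eta$. For $\Lambda\ge\log M$, a $\Lambda$-call therefore costs $O((d+w)\Lambda)$ calls to $f_i$.

**A bounded equilibrium.** Let $x^*$ minimize $F$. There are subgradients $g_i$ of the terms at $x^*$ such that $-\sum_ig_i$ lies in the normal cone of the cube. Add each coordinate of this normal vector to one term that uses the corresponding variable. The resulting vectors $g_i'$ sum to zero.

The partial sum $\pi_i=\sum_{j\le i}g_j'$ is supported on $I_i$ and has norm at most $2\Delta$. Set
$$
u_i=x^*_{I_i}-\pi_i,\qquad v_i=x^*_{I_i}+\pi_i.
$$
Since $P_i^\top(-\pi_{i-1},\pi_i)=g_i'$, the point $x^*_{B_i}$ solves (11). These states thus form an equilibrium of norm at most $M$.

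**Recovering a minimizer.** Theorem 2 gives $z$ of norm at most $M$ with residual at most $\eta$. Let $\xi_i$ be its input to layer $i$, let $x^{(i)}$ solve (11) for this input, and write
$$
(\lambda_i^-,\lambda_i^+)=\xi_i-P_ix^{(i)}.
$$
Adding and subtracting the two residuals at interface $i$ gives
$$
\big\|x^{(i)}_{I_i}-x^{(i+1)}_{I_i}\big\|\le\eta,\qquad\|\lambda_i^++\lambda_{i+1}^-\|\le\eta. \tag{12}
$$
Optimality in (11) gives
$$
f_i(x^{(i)})\le f_i(x^*)+\big\langle(\lambda_i^-,\lambda_i^+),\,P_i(x^{(i)}-x^*)\big\rangle.
$$
Sum over $i$ and group the inner products by interface. By (12),
$$
\sum_if_i(x^{(i)})\le F(x^*)+M\eta.
$$

Finally, solve each problem (11) within $\eta^2/2$. This moves $P_ix^{(i)}$ by at most $\eta$ and raises $f_i$ by at most $M\eta$. The sets $B_i$ containing a given variable are consecutive, so its computed copies differ by at most $3\Delta\eta$. Keeping the first copy of each variable gives a feasible $x$ with
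$$
F(x)\le F(x^*)+M\eta.
$$
Take $\eta=\varepsilon/M$. Multiplying the time in Theorem 2, with $m=2w$, by the cost $O((d+w)\Lambda)$ of a call gives the stated bound. ∎
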